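# Short proofs of the convergence rates of robust covariance and precision matrix estimators

Claude

*Autonomous unpublished manuscript*

## Summary

Avella-Medina et al. (2018) showed that adaptive thresholding and adaptively constrained $\ell_1$-minimization keep their sub-Gaussian convergence rates when built on a pilot estimator that satisfies suitable entrywise bounds. We give short, self-contained proofs of both theorems, with explicit constants. For the precision matrix, the main observation is that the second-stage tolerance dominates the geometric mean of two residuals, so that either the true column or the first-stage solution is feasible. This removes the need for consistency of the first stage and for any growth condition on the sparsity. A scalar triangle inequality replaces the sparsity lemma used in earlier proofs.

*Some key words:* Constrained $\ell_1$-minimization; Heavy tail; Pilot estimator; Sparsity; Thresholding.

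## 1. Introduction

Sparse covariance matrices are commonly estimated by thresholding (Bickel & Levina, 2008; Rothman et al., 2009; Cai & Liu, 2011), and sparse precision matrices by constrained $\ell_1$-minimization (Cai et al., 2011, 2016). Avella-Medina et al. (2018) extended the adaptive versions of both methods to heavy-tailed data by replacing the sample covariance matrix with a general pilot estimator. Their main results are their Theorems 1 and 2, which we reprove under the same numbers. Our statements follow the proofs in their supplementary material, and our definition of the precision matrix estimator follows Cai et al. (2016).

Theorem 2 is the harder result. Its estimator has two stages, and the diagonal found in the first sets the tolerances of the second. The existing argument, due to Cai et al. (2016), shows that the true matrix is feasible at the second stage. This calls for a lower bound on the first-stage diagonal, which is obtained under a growth condition on the sparsity. A separate lemma, proved with an auxiliary thresholded vector, then turns an entrywise bound into an operator-norm bound. Avella-Medina et al. (2018) quote that lemma, take boundedness of the first-stage diagonal as a proviso, and assert second-stage feasibility without deriving the lower bound. Shorter proofs exist for the one-stage estimator (Cai et al., 2011; Loh & Tan, 2018), but they lead to the factor $M_{n,p}^{2-2q}$ where Theorem 2 has $M_{n,p}^{1-q}$.

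Our proof needs no lower bound on the first-stage diagonal, no feasibility of the true matrix at the second stage and no sparsity lemma. Display (7) replaces the first two, and the scalar inequality (6) replaces the third. We keep the algebraic identity behind (9), which is from Cai et al. (2011, 2016). Inequality (6) is a coordinatewise form of the familiar cone argument (Candès & Tao, 2007).

For Theorem 1 the gain is smaller. Bounding a thresholding error by the minimum of the signal and the threshold is a known device (Cai & Zhou, 2012). Applied directly, it removes the three-term decomposition and the auxiliary events of the original proof.

Sections 2 and 3 contain the two theorems and their complete proofs. Section 4 examines the hypotheses and is not used in those proofs.

## 2. Main results

### 2·1. *Notation*

Let $\Sigma^*=(\sigma^*_{uv})$ be the covariance matrix of a $p$-dimensional random vector $X$, and let $\Omega^*=(\omega^*_{uv})$ be its inverse. Let $\tilde\Sigma=(\tilde\sigma_{uv})$ be a symmetric pilot estimator based on $n$ observations. We write $[p]=\{1,\ldots,p\}$, $e_v$ for the $v$th coordinate vector and $\omega_v$ for the $v$th column of a matrix $\Omega$.

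For a matrix $A$, $\|A\|_{\max}$ is the largest absolute entry, $\|A\|_1$ the largest absolute column sum and $\|A\|_2$ the spectral norm. For symmetric $A$ we have $\|A\|_2\leqslant\|A\|_1$, because an operator norm bounds the modulus of every eigenvalue. Throughout, $0\leqslant q<1$ and $0^0=0$.

The accuracy of the pilot is described by a constant $C>0$, a rate $r=r_{n,p}>0$ and a deterministic sequence $\varepsilon_{n,p}\to0$. The original theorems take $r=\{(\log p)/n\}^{1/2}$. The upper bounds imposed on $r$ below then hold for large $n$ whenever $\log p=o(n)$. Our constants are the same for all members of each parameter class, so the conclusions hold uniformly over the class.

### 2·2. *The adaptive thresholding estimator*

Consider functions $\tau_t$ such that, for some $\kappa\geqslant1$,

(i) $|\tau_t(z)|\leqslant\kappa|y|$ whenever $|z-y|\leqslant t$;

(ii) $\tau_t(z)=0$ whenever $|z|\leqslant t$;

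(iii) $|\tau_t(z)-z|\leqslant t$ for every $z$.

The covariance estimator is
$$
\hat\Sigma^{\mathcal T}=\{\tau_{\lambda_{uv}}(\tilde\sigma_{uv})\},\qquad \lambda_{uv}=\lambda r(\tilde\sigma_{uu}\tilde\sigma_{vv})^{1/2}. \tag{1}
$$

*Condition* 1. We have $\mathrm{pr}(\|\tilde\Sigma-\Sigma^*\|_{\max}\leqslant Cr)\geqslant1-\varepsilon_{n,p}$.

*Condition* 2. We have $\max_v\sum_u(\sigma^*_{uu}\sigma^*_{vv})^{(1-q)/2}|\sigma^*_{uv}|^q\leqslant s_0(p)$.

**Theorem 1.** *Assume Conditions 1 and 2 and $\min_u\sigma^*_{uu}\geqslant\gamma>0$. If $\lambda>C/\gamma$ and $Cr\leqslant\gamma-C/\lambda$, then with probability at least $1-\varepsilon_{n,p}$,*
$$
\|\hat\Sigma^{\mathcal T}-\Sigma^*\|_2\leqslant\|\hat\Sigma^{\mathcal T}-\Sigma^*\|_1\leqslant(1+\kappa)\,s_0(p)\,(2\lambda r)^{1-q}.
$$

### 2·3. *The adaptively constrained $\ell_1$-minimization estimator*

For each $v\in[p]$, choose any solutions
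$$
\check\omega_v\in\arg\min_b\big\{\|b\|_1:\ |(\tilde\Sigma b-e_v)_u|\leqslant\delta r\,d_{uv}\,b_v\ \text{ for all }u\in[p]\big\}, \tag{2}
$$
$$
\hat\omega_v\in\arg\min_b\big\{\|b\|_1:\ |(\tilde\Sigma b-e_v)_u|\leqslant\lambda r(\tilde\sigma_{uu}\check\omega_{vv})^{1/2}\ \text{ for all }u\in[p]\big\}. \tag{3}
$$
The weights $d_{uv}$ may be any numbers between $\min_k\tilde\sigma_{kk}$ and $\max_k\tilde\sigma_{kk}$. This includes the choices $\max(\tilde\sigma_{uu},\tilde\sigma_{vv})$ and $\max_k\tilde\sigma_{kk}$. The estimator $\tilde\Omega$ is obtained by symmetrization: for $u\leqslant v$,
$$
\tilde\omega_{uv}=\tilde\omega_{vu}=\begin{cases}\hat\omega_{uv},&|\hat\omega_{uv}|\leqslant|\hat\omega_{vu}|,\\ \hat\omega_{vu},&\text{otherwise}.\end{cases} \tag{4}
$$
The estimators may be given arbitrary values when these formulae do not define them. This does not happen on the events used in the proofs.

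*Condition* 3. We have $\mathrm{pr}(\|\tilde\Sigma\Omega^*-I_p\|_{\max}\leqslant Cr)\geqslant1-\varepsilon_{n,p}$.

*Condition* 4. We have $\max_v\sum_u|\omega^*_{uv}|^q\leqslant c_{n,p}$ and $\|\Omega^*\|_1\leqslant M_{n,p}$, and the eigenvalues of $\Omega^*$ lie in $[1/M_1,M_1]$ for a constant $M_1\geqslant1$.

**Theorem 2.** *Assume Conditions 1, 3 and 4, and put $D=2M_1$. Let $Cr\leqslant1/D$, $\delta\geqslant CD^2$ and $\lambda\geqslant D(C\delta)^{1/2}$, and set $K=\max(2\lambda D,\delta D^2)$. Then with probability at least $1-2\varepsilon_{n,p}$,*
$$
\|\tilde\Omega-\Omega^*\|_2\leqslant\|\tilde\Omega-\Omega^*\|_1\leqslant2\,c_{n,p}\,(KM_{n,p}\,r)^{1-q}.
$$

The choice $\lambda=\delta\geqslant CD^2$ is allowed, and $c_{n,p}$ and $M_{n,p}$ may grow at any rate.

In Theorem 2, $\tilde\Sigma$ is the matrix that enters (2) and (3), and it need not be positive definite. Avella-Medina et al. (2018) use a positive-definite version $\tilde\Sigma^+$ of their pilot, and their display (S4) applies Condition 3 to $\tilde\Sigma^+$. That is the case $\tilde\Sigma=\tilde\Sigma^+$ of Theorem 2. We show in § 4·2 that assuming Condition 3 only before a max-norm projection would make the assertion false.

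## 3. Proofs

For $y\geqslant0$, $t>0$ and real $a$ and $b$,
$$
\min(y,t)\leqslant y^qt^{1-q}, \tag{5}
$$
$$
|b-a|\leqslant|b|-|a|+2\min(|a|,|b-a|). \tag{6}
$$
Inequality (5) bounds a minimum by a weighted geometric mean. According to which term attains the minimum, (6) reads $|b-a|\leqslant|b|+|a|$ or $|a|\leqslant|b|+|b-a|$.

*Proof of Theorem* 1. On the event in Condition 1 we have $C/\lambda\leqslant\tilde\sigma_{uu}\leqslant2\sigma^*_{uu}$ for all $u$, so
$$
|\tilde\sigma_{uv}-\sigma^*_{uv}|\leqslant Cr\leqslant\lambda_{uv}\leqslant2\lambda r(\sigma^*_{uu}\sigma^*_{vv})^{1/2}.
$$
The error in entry $(u,v)$ is therefore at most $(1+\kappa)|\sigma^*_{uv}|$ by (i), and at most $2\lambda_{uv}$ by (iii). By (5),
$$
|\tau_{\lambda_{uv}}(\tilde\sigma_{uv})-\sigma^*_{uv}|\leqslant(1+\kappa)(2\lambda r)^{1-q}(\sigma^*_{uu}\sigma^*_{vv})^{(1-q)/2}|\sigma^*_{uv}|^q .
$$
Sum over $u$ and use Condition 2. □

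*Proof of Theorem* 2. Write $M=M_{n,p}$ and work on the intersection of the events in Conditions 1 and 3. The eigenvalue bounds give $\|\Omega^*\|_{\max}\leqslant D/2$ and place the diagonal entries of $\Sigma^*$ and $\Omega^*$ in $[2/D,D/2]$. Hence all $\tilde\sigma_{uu}$ and $d_{uv}$ lie in $[1/D,D]$.

Fix $v$ and let $R(b)=\|\tilde\Sigma b-e_v\|_\infty$. Since $R(\omega^*_v)\leqslant Cr\leqslant\delta r\,d_{uv}\omega^*_{vv}$, the vector $\omega^*_v$ is feasible in (2). Thus $\|\check\omega_v\|_1\leqslant\|\omega^*_v\|_1$, and $R(\check\omega_v)\leqslant\delta Drx$ with $x=\check\omega_{vv}\geqslant0$. The smaller of two residuals is at most their geometric mean, so for every $u$,
$$
\min\{R(\omega^*_v),R(\check\omega_v)\}\leqslant r(C\delta Dx)^{1/2}\leqslant\lambda r(x/D)^{1/2}\leqslant\lambda r(\tilde\sigma_{uu}x)^{1/2}. \tag{7}
$$
At least one of $\omega^*_v$ and $\check\omega_v$ is therefore feasible in (3). In either case, using (4) for the first inequality,
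$$
\|\tilde\omega_v\|_1\leqslant\|\hat\omega_v\|_1\leqslant\|\omega^*_v\|_1\leqslant M. \tag{8}
$$

The identity $b-\omega^*_v=\Omega^*(\tilde\Sigma b-e_v)-(\tilde\Sigma\Omega^*-I_p)^{\mathrm T}b$ gives
$$
\|b-\omega^*_v\|_\infty\leqslant M\{R(b)+Cr\}\qquad\text{whenever }\|b\|_1\leqslant M. \tag{9}
$$
Suppose that $\delta DMr\leqslant1/2$. Taking $b=\check\omega_v$ in (9) and using $C\leqslant\delta D$ gives $x\leqslant D/2+x/2+1/2$, so $x\leqslant2D$. Taking $b=\hat\omega_v$ and using $C\leqslant\lambda/D$ then gives
$$
\|\hat\omega_v-\omega^*_v\|_\infty\leqslant(2^{1/2}\lambda D+C)Mr\leqslant KMr .
$$
This holds for every $v$ and $\Omega^*$ is symmetric, so $\|\tilde\Omega-\Omega^*\|_{\max}\leqslant KMr$. If instead $\delta DMr>1/2$, then $\|\Omega^*\|_{\max}\leqslant D/2\leqslant KMr$.

In both cases $\min(|\omega^*_{uv}|,|\tilde\omega_{uv}-\omega^*_{uv}|)\leqslant\min(|\omega^*_{uv}|,KMr)$. Summing (6) over column $v$ and applying (8) and (5), we obtain
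$$
\|\tilde\omega_v-\omega^*_v\|_1\leqslant2\sum_u\min(|\omega^*_{uv}|,KMr)\leqslant2c_{n,p}(KMr)^{1-q}.\qquad\square
$$

## 4. Discussion

We first check that the usual variants of the estimators are covered. We then explain why Condition 3 must refer to the matrix used in (2) and (3). Finally, we derive both rates from moment assumptions alone.

### 4·1. *Variants covered by Theorems* 1 *and* 2

Hard thresholding satisfies (ii) and (iii) but not (i). For any such rule, Theorem 1 holds with $\kappa=4$ once $C$ is replaced by $2C$ in the requirements on $\lambda$ and $r$. The proof then needs (i) only when $|z-y|\leqslant t/2$. In that case either $\tau_t(z)=0$, or $|y|>t/2$ and $|\tau_t(z)|\leqslant|y|+3t/2\leqslant4|y|$.

Cai et al. (2016) add the constraint $b_v>0$ to (2), and reset $\check\omega_{vv}$ when $\tilde\sigma_{vv}>1/r$. The constraint is satisfied by $\omega_v^*$, and the reset does not occur on our event once $r\leqslant1/D$. Neither affects the proof.

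Our lower bound on $\lambda$ depends on $\delta$. If $r\to0$ and $c_{n,p}r^{1-q}=O(1)$, which is the growth condition of Cai et al. (2016), then $\lambda\geqslant CD$ suffices for large $n$. To see this, sum $|a|\leqslant|a|^qt^{1-q}+a^2/t$ over a column of $\Omega^*$ with $t=r^{1/2}$, which gives $r\|\Omega^*\|_1=O(r^{1/2})$. Inequality (9), with $\|\Omega^*\|_1$ in place of $M$, then gives $|x-\omega^*_{vv}|\leqslant(x+1)\,O(r^{1/2})$ uniformly in $v$. Eventually $x\geqslant1/D$, so $\omega^*_v$ is feasible in (3) and (8) holds. The rest of the proof is unchanged.

### 4·2. *Projection onto the positive-definite matrices*

Let $\tilde\Sigma^+$ minimize $\|T-\tilde\Sigma\|_{\max}$ over symmetric $T\succeq\eta I_p$, where $0<\eta\leqslant1/M_1$. Since $\Sigma^*$ is a candidate, $\|\tilde\Sigma^+-\Sigma^*\|_{\max}\leqslant2\|\tilde\Sigma-\Sigma^*\|_{\max}$. Projection thus preserves Condition 1 up to a factor of two, and it yields Condition 3 when $M_{n,p}$ is bounded. For diverging $M_{n,p}$, it can destroy the conclusion of Theorem 2.

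**Proposition 1.** *Fix $\delta,\lambda>0$ and $0<\eta\leqslant1/6$, and let $q=0$ and $r=\{(\log p)/n\}^{1/2}$. There is a sequence of matrices $\Omega^*$ and nonrandom pilots $\tilde\Sigma$ satisfying Conditions 1, 3 and 4, with $C=M_1=2$ and $c_{n,p}M_{n,p}r\to0$, for which the following holds. For one choice of the minimizer $\tilde\Sigma^+$, the estimator (2)–(4) computed from $\tilde\Sigma^+$ has $\liminf\|\tilde\Omega-\Omega^*\|_2\geqslant1/12$.*

*Proof.* For $k\geqslant2$, split $[p]$ into four blocks of sizes $1$, $k$, $k^5$ and $N=k^7$. Let $e_1$, $a$, $g$ and $f$ be their indicator vectors, scaled to unit Euclidean length. Take $n=\lceil k^6\log p\rceil$, so that $k^{-3}/2\leqslant r\leqslant k^{-3}$, and define
$$
\Omega^*=I_p+(e_1a^{\mathrm T}+ae_1^{\mathrm T})/2,\qquad\tilde\Sigma=\Sigma^*-(1-\eta+rN)ff^{\mathrm T},
$$
$$
S=\Sigma^*-(1-\eta)ff^{\mathrm T}+(ag^{\mathrm T}+ga^{\mathrm T})/2 .
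$$
The eigenvalues of $\Omega^*$ are $1/2$, $1$ and $3/2$. We may take $c_{n,p}=k+1$ and $M_{n,p}=1+k^{1/2}/2$, so $c_{n,p}M_{n,p}r\to0$. Since $\Omega^*f=f$ and $1/N\leqslant r$, Conditions 1 and 3 hold with $C=2$.

We have $Sf=\eta f$, and the other eigenvalues of $S$ are at least $2/3-1/2\geqslant\eta$. Also $\|S-\tilde\Sigma\|_{\max}=r$. Every $T\succeq\eta I_p$ satisfies $rN\leqslant f^{\mathrm T}(T-\tilde\Sigma)f\leqslant N\|T-\tilde\Sigma\|_{\max}$, so we may choose $\tilde\Sigma^+=S$.

On the invariant subspace with basis $(e_1,a,g)$, the matrix of $S$ is
$$
\begin{pmatrix}4/3&-2/3&0\\-2/3&4/3&1/2\\0&1/2&1\end{pmatrix}.
$$
Hence $z=(13/12)e_1+(2/3)a-(1/3)g$ solves $Sz=e_1$ and is feasible in both programs. For any $b$,
$$
|b_1-13/12|=|z^{\mathrm T}(Sb-e_1)|\leqslant\|z\|_1\|Sb-e_1\|_\infty,\qquad r\|z\|_1=O(k^{-1/2}).
$$
The diagonal of $S$ lies in $(0,4/3]$. The constraints in (2) therefore force $\check\omega_{11}\to13/12$, and those in (3) then force $\tilde\omega_{11}=\hat\omega_{11}\to13/12$. However, $\omega^*_{11}=1$. □

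### 4·3. *Convergence rates under moment assumptions alone*

The longest argument of Avella-Medina et al. (2018), their Proposition 4, concerns Condition 3 for the Huber pilot and assumes a bound on a truncation bias. We do not reprove it, because a different linear program attains the spectral-norm rate of Theorem 2 from Condition 1 alone. Calibrating the tolerance by $\|b\|_1$ for this purpose is an idea of Zhao & Liu (2014), and the column bound below is a restricted eigenvalue argument (Bickel et al., 2009).

**Proposition 2.** *Assume Conditions 1 and 4 and let $\lambda\geqslant C$. Let $\hat\omega_v$ minimize $\max\{\|b\|_1,\|\tilde\Sigma b-e_v\|_\infty/(\lambda r)\}$, and define $\tilde\Omega$ by (4). With probability at least $1-\varepsilon_{n,p}$,*
$$
\|\tilde\Omega-\Omega^*\|_2\leqslant8c_{n,p}(2\lambda M_1M_{n,p}r)^{1-q}.
$$

*Proof.* Put $t=2\lambda M_1M_{n,p}r$, $s=c_{n,p}t^{1-q}$, $m_{uv}=\min(|\omega^*_{uv}|,t)$ and $h_v=\hat\omega_v-\omega^*_v$. By (5), $\sum_um_{uv}\leqslant s$.

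On the event in Condition 1, the objective at $\omega^*_v$ equals $\|\omega^*_v\|_1$. Hence $\|\hat\omega_v\|_1\leqslant\|\omega^*_v\|_1$ and
$$
\|\Sigma^*h_v\|_\infty\leqslant\|(\Sigma^*-\tilde\Sigma)\hat\omega_v\|_\infty+\|\tilde\Sigma\hat\omega_v-e_v\|_\infty\leqslant2\lambda M_{n,p}r .
$$
It follows that $\|h_v\|_2^2\leqslant M_1h_v^{\mathrm T}\Sigma^*h_v\leqslant t\|h_v\|_1$. By (6) and $|h_{uv}|\leqslant t+h_{uv}^2/(4t)$,
$$
\|h_v\|_1\leqslant2s+\|h_v\|_2^2/(2t)\leqslant2s+\|h_v\|_1/2 .
$$
Thus $\|h_v\|_1\leqslant4s$ and $\|h_v\|_2^2\leqslant4ts$. The numbers $w_{uv}=m_{uv}+|h_{uv}|/2+h_{uv}^2/(4t)$ therefore satisfy $\sum_uw_{uv}\leqslant4s$.

Let $G=(g_{uv})=\tilde\Omega-\Omega^*$. We claim that for every $y\in\mathbb R^p$,
$$
|g_{uv}y_uy_v|\leqslant w_{uv}y_v^2+w_{vu}y_u^2. \tag{10}
$$
If $|\omega^*_{uv}|\leqslant t$, then (4) gives $|g_{uv}|\leqslant\min(|h_{uv}|,|h_{vu}|)+2m_{uv}$, and (10) follows from $2|y_uy_v|\leqslant y_u^2+y_v^2$. Otherwise $m_{uv}=m_{vu}=t$, and by symmetry we may suppose that $g_{uv}=h_{uv}$. Then $|g_{uv}y_uy_v|\leqslant h_{uv}^2y_v^2/(4t)+ty_u^2$, which again gives (10). Summing (10) yields $|y^{\mathrm T}Gy|\leqslant8s\|y\|_2^2$. □

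For completeness we verify Condition 1 by the method of Catoni (2012), which Fan et al. (2017) applied to Huber's estimator. Let $\psi(z)=\max\{-1,\min(z,1)\}$. The Huber estimate of $E(Z)$ from independent copies $Z_1,\ldots,Z_n$ is any root $\theta$ of $\sum_i\psi\{(Z_i-\theta)/H\}=0$. Let $\tilde\mu_u$ and $\tilde\mu_{uv}=\tilde\mu_{vu}$ be these estimates for $Z=X_u$ and $Z=X_uX_v$, and put $\tilde\sigma_{uv}=\tilde\mu_{uv}-\tilde\mu_u\tilde\mu_v$.

**Proposition 3.** *Suppose that $\max_uE|X_u|^{2+\alpha}\leqslant B^{2+\alpha}$, where $0<\alpha\leqslant2$ and $B\geqslant1$. For $L>0$ put $\ell=(L+2)(\log p)/n$ and $H=4B^2\ell^{-2/(2+\alpha)}$. If $0<\ell^{\alpha/(2+\alpha)}\leqslant1/4$, then*
$$
\mathrm{pr}\big\{\|\tilde\Sigma-\Sigma^*\|_{\max}\leqslant40B^4\ell^{\alpha/(2+\alpha)}\big\}\geqslant1-4p^{-L}.
$$

*Proof.* Let $\beta=1+\alpha/2$ and $t=2H\ell=8B^2\ell^{\alpha/(2+\alpha)}\leqslant2B^2$. Each variable $Z$ above, with mean $\mu$, satisfies $(E|Z|^\beta)^{1/\beta}\leqslant B^2$, and hence $E|Z-\mu-t|^\beta\leqslant(4B^2)^\beta=H^\beta\ell$.

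We have $\exp\{\psi(z)\}\leqslant1+z+|z|^\beta$. For $|z|\leqslant1$ this follows from $e^z\leqslant1+z+z^2$, while the right-hand side is at least $3$ for $z>1$ and at least $1$ for $z<-1$. Therefore
$$
E\exp[\psi\{(Z-\mu-t)/H\}]\leqslant1-t/H+\ell\leqslant e^{-\ell}.
$$
If a root exceeds $\mu+t$, monotonicity gives $\sum_i\psi\{(Z_i-\mu-t)/H\}\geqslant0$. By Markov's inequality this has probability at most $e^{-n\ell}=p^{-L-2}$. Apply the same bound to $-Z$ and take a union over the at most $2p^2$ variables. With probability at least $1-4p^{-L}$ all their means are estimated to within $t$, and then $|\tilde\sigma_{uv}-\sigma^*_{uv}|\leqslant t+2Bt+t^2\leqslant5B^2t$. □

With $\alpha=2$, Proposition 3 gives Condition 1 with $r=\{(\log p)/n\}^{1/2}$. Under bounded fourth moments and $\log p=o(n)$, Theorem 1 and Proposition 2 then give the spectral-norm rates
$$
s_0(p)\left(\frac{\log p}{n}\right)^{(1-q)/2},\qquad c_{n,p}M_{n,p}^{1-q}\left(\frac{\log p}{n}\right)^{(1-q)/2}
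$$
over their respective classes. Under bounded moments of order $2+\alpha$, the same results hold with $r=\{(\log p)/n\}^{\alpha/(2+\alpha)}$.
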